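# TIGHT MEMORY–PREPARATION TRADE-OFFS FOR QUANTUM KERNEL ACQUISITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Pairwise estimation of a quantum kernel on $m$ inputs uses quadratically many state preparations. A controlled data-to-readout interface with known branch geometry needs only nearly linearly many, which leaves open what a device of limited size can do without that knowledge. We resolve this question at fixed accuracy. If the quantum memory has the size of $M$ readouts, acquiring the Gram matrix takes $\widetilde\Theta(m+m^2/M)$ preparations, already for interfaces of logarithmic width. The lower bound allows arbitrary adaptive operations, unlimited classical resources, and a memory that stays coherent throughout. It extends to inversion tests, amplitude estimation, and label prediction. With controlled black-box access to the encoder and its inverse, we prove an $\Omega(m^{3/2}/\sqrt M)$ bound, which is tight for detecting a duplicated input. The main step shows that a memory of $M$ readouts, however encoded, has total influence $O(M)$ with respect to future copies of random readout states.

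## 1 INTRODUCTION

Quantum kernel methods compare inputs through overlaps of quantum states (Havlíček et al., 2019), or of their reductions to a readout register (Huang et al., 2021). Each overlap has to be measured. The usual procedure treats the pairs separately, so its cost grows quadratically with the data set.

The data-to-readout analysis of Anonymous (2026) identifies an exception. For a controlled interface, every readout is a mixture of fixed branch states. If their overlap matrix $G$ is known, $O(m\varepsilon^{-2}\log m)$ preparations determine the kernel to entrywise error $\varepsilon$, and $\Omega(m\varepsilon^{-2})$ are necessary (Propositions 12 and 13 there). When $G$ is unknown, the generic calibration in that work is again quadratic, now in the number of branches. It is not shown there whether this cost is avoidable. We therefore ask:

*When the readout geometry is unknown, can a device of limited size acquire the kernel substantially faster than by comparing pairs?*

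Shadow tomography achieves nearly linear cost on a device that stores copies of all the readouts at once (Li, 2026). A smaller device could try to imitate it by compressing readouts, superposing them, or keeping a coherent sketch. We prove that such strategies cannot beat the rate suggested by literal storage. At fixed accuracy, with a memory of $M\le m$ readouts, the number of visits to the encoder satisfies the following bounds.

| Access during a visit | Lower bound | Upper bound |
|---|---|---|
| One preparation | $\Omega(m^2/M)$ | $\widetilde O(m^2/M)$, full matrix |
| Preparations and reflections | $\Omega(m^2/M)$ | $O(m^2/M)$, duplicate detection |
| Controlled encoder and inverse | $\Omega(m^{3/2}/\sqrt M)$ | $O(m^{3/2}/\sqrt M)$, duplicate detection with memory $2M$ |

Our contribution is the lower bounds. Each holds even for deciding whether two of the inputs have the same readout.

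The proof has two parts. Theorem 1 bounds the total influence of the readouts on the memory. A readout that the memory holds even partially can be recognized with many additional copies, and recognizing it costs the memory a constant fraction of a full register. Theorem 2 then charges the detection of an equal pair to visits made to one member while the other has influence. All charges are evaluated with independent readouts, so they can be summed over pairs without loss.

## 2 PRELIMINARIES

**Kernel acquisition.** Input $i\in[m]$ has an unknown $q$-qubit readout state $\rho_i$, and $K_{ij}=\mathrm{Tr}(\rho_i\rho_j)$. A protocol *acquires $K$ to accuracy $\varepsilon$* if, for all such states, it returns $\widehat K$ with $\|\widehat K-K\|_{\max}\le\varepsilon$ with probability at least $2/3$. Any $q$-qubit state can be moved into a blank readout by $2q$ CNOTs, so all these instances have interface width $O(q)$.

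**Protocols with bounded memory.** A protocol has an unbounded classical record and a quantum memory $W$ of $Mq$ qubits, where $M\ge1$ is an integer. It makes $T$ *visits*. In each, it chooses an index from its record, accesses that input, performs an arbitrary quantum instrument, and records the outcome. Workspace during a visit is unlimited. Only $W$ and the record survive between visits. Random choices belong to the record.

We consider three kinds of access.

- *Preparation access* supplies one copy of $\rho_i$ per visit.
- *Reflection access*, for pure readouts, supplies copies of $\rho_i$ and controlled applications of $I-2\rho_i$. It implements the binary inversion test and amplitude estimation of overlaps.
- *Circuit access*, for pure readouts, supplies controlled applications of black boxes $U_i$ and $U_i^\dagger$, where $U_i|0\rangle$ is the readout.

In the last two cases a visit may contain $m^c$ calls, for any fixed $c$.

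**Random readouts.** Put $d=2^q-1$. A *random readout* $|\psi\rangle$ is Haar distributed in the $d$-dimensional orthogonal complement of $|0\rangle$. *Duplicate detection* asks to distinguish, with advantage at least $1/4$, between $m$ independent random readouts and the same ensemble with one uniformly chosen pair made equal.

**Related work.** Adaptive shot allocation reduces kernel costs within the pairwise model (Xu et al., 2026). Dimension-free shadow tomography (Jeronimo et al., 2026; Grewal et al., 2026) implies nearly linear acquisition with unrestricted memory, and Li (2026) makes it computationally efficient. Our full-matrix upper bound is a direct application of Li's theorem.

For two states, overlap estimation is exponentially expensive without quantum communication (Anshu et al., 2022), and limited communication has also been studied (Gong et al., 2024; Arunachalam and Schatzki, 2024). That difficulty disappears once a whole readout can be stored. The same is true of the memory separations of Chen et al. (2021). Chen, Li, and Liu (2024) treat measurements on batches of copies and ask for lower bounds against a persistent memory twice the size of the state. Recent persistent-memory bounds concern copies of a single unknown state (Tao and Shen, 2026; *Quantum Memory Fano*, 2026). We know of no earlier superlinear lower bound for acquiring a Gram matrix to fixed accuracy when a persistent memory can hold a readout.

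Duplicate detection is an analogue of element distinctness. Strong time–space bounds for that problem are known for comparison algorithms (Yao, 1994) and for label-symmetric quantum algorithms (Magniez and Zur, 2026). We impose no such restriction on the operations. The sources of our proof tools are credited where they are used.

## 3 MEMORY AND ACQUISITION COST

We first study a model that covers all three kinds of access. Let $\psi_1,\dots,\psi_m$ be independent random readouts. A visit to $i$ supplies $s$ copies of a *source state*, which is either

$$|\sigma_i\rangle=|\psi_i\rangle\quad\text{(plain)}\qquad\text{or}\qquad|\sigma_i\rangle=\frac{|0\rangle-|\psi_i\rangle}{\sqrt2}\quad\text{(phase-referenced)}.$$

Throughout Sections 3.1 and 3.2, let $n=\max\{m,sT,2\}$ and assume $q\ge C_0\log n$ for a sufficiently large absolute constant $C_0$.

### 3.1 Total Influence of a Bounded Memory

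Stop a protocol after some visit. For each $i$, adjoin a *reserve* $C_i$ of at most $n$ fresh copies of $\sigma_i$. Let $\omega_y$ be the state of $WC_1\cdots C_m$ conditioned on the record $y$, and let $\bar\sigma_i$ be the unconditional state of $C_i$. Define the *influence* of source $i$ by

$$\delta_i(y)=\tfrac12\big\|\omega_y-(\mathrm{Tr}_{C_i}\omega_y)\otimes\bar\sigma_i\big\|_1.\tag{1}$$

It measures how well a continuation with access to all reserves could notice that $\psi_i$ had been resampled.

**Theorem 1 (Total influence).** *For every protocol with memory $M$,*

$$\mathbb E\sum_{i=1}^m\delta_i=\begin{cases}O(M)&\text{for plain sources},\\ O(\sqrt{mM})&\text{for phase-referenced sources}.\end{cases}$$

Memory size alone does not imply this. If the sources were classical bits, one stored parity would give every source influence $1/2$. The theorem uses the fact that copies of a random readout cannot be cloned.

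### 3.2 From Influence to Distinguishability

Let $\mu$ be the law of the final record for independent readouts. Let $\mu_{ij}$ be its law when $\psi_j$ is replaced by $\psi_i$.

**Theorem 2 (Merging bound).** *For every protocol with $T$ visits and memory $M$,*

$$\sum_{i<j}\mathrm{TV}(\mu,\mu_{ij})=\begin{cases}O(TM)&\text{for plain sources},\\ O(T\sqrt{mM})&\text{for phase-referenced sources}.\end{cases}$$

Thus a visit to a plain source is worth $O(M)$ pairwise comparisons, regardless of how the memory is used.

### 3.3 Acquisition and Learning Costs

**Theorem 3 (Memory–acquisition trade-off).** *Let $m\ge2$, $0<\varepsilon\le1/4$, and $q\ge C\log(m/\varepsilon)$, where $C$ is sufficiently large and depends only on $c$. Acquiring $K$ to accuracy $\varepsilon$ with memory $M$ requires*

1. *$T=\Omega(m^2/(M\varepsilon))$ under preparation access;*
2. *$T=\Omega(m^2/M)$ under reflection access;*
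3. *$T=\Omega(m^{3/2}/\sqrt M)$ under circuit access.*

*The bounds for $\varepsilon=1/4$ also hold for duplicate detection.*

**Proposition 1 (Matching protocols).** *Under preparation access, $K$ can be acquired in polynomial time with memory $M$ and $\widetilde O(m\varepsilon^{-2}+m^2\varepsilon^{-4}/M)$ preparations. For $M\le m$ and $q\ge C\log m$, duplicate detection takes $O(m^2/M)$ visits under reflection access. With memory $2M$, it takes $O(m^{3/2}/\sqrt M)$ visits under circuit access.*

Here $\widetilde O$ hides powers of $\log m$. Since $\Omega(m)$ inputs must be visited in any case, the preparation cost at fixed accuracy is

$$\widetilde\Theta\big(m+m^2/M\big).\tag{2}$$

In particular, pairwise SWAP testing is optimal up to a logarithm when the memory holds a constant number of readouts. The pure hard instances can also be viewed as classical interfaces with $m$ branches, known branch probabilities, and unknown $G$. Equation (2) therefore gives the cost of generic branch calibration as well.

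For narrower interfaces, the cost per input still grows exponentially with width.

**Corollary 1 (Dependence on width).** *There is a constant $c_1>0$ such that, for all $m\ge2$ and all sufficiently large $q$, acquisition to accuracy $1/4$ requires $\Omega(m\min\{m,2^{c_1q}\}/M)$ preparations.*

A learner might hope to predict without forming $K$. Consider $m$ independent random training readouts, with $m$ even and with known, balanced labels $z_i=\pm1$. There are also $m$ test inputs. Independently, each repeats a uniformly chosen training input and its label with probability $1/2$. Otherwise it has a new random readout and an independent uniform label.

**Corollary 2 (End-to-end prediction).** *Let $q\ge C\log m$. The kernel classifier $\mathrm{sign}\sum_i z_i\mathrm{Tr}(\rho\rho_i)$ has expected test accuracy $3/4-o(1)$. Every protocol with memory $M$ and $T$ preparations of training or test readouts has expected accuracy at most $1/2+O(TM/m^2)$.*

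## 4 CONCLUSION

Known branch geometry makes kernel acquisition nearly linear. Without it, the same cost requires a quantum memory nearly as large as the data set, and smaller memories obey the trade-off (2).

The results have three limitations. The dependence on $\varepsilon$ is not tight. Under circuit access we match the lower bound for duplicate detection, but not for the full matrix. Finally, the bounds are worst-case statements about black-box encoders with classically chosen inputs, so they do not cover methods that inspect a circuit description or query the index in superposition.

---

**Organization of the appendices.** Appendix A develops three facts about cloning. Appendix B proves Theorem 1, Appendix C proves Theorem 2, and Appendix D derives the results of Section 3.3.

## A NOTATION AND AUXILIARY LEMMAS

Entropies are in nats, and $\|\cdot\|$ is the operator norm. Let $\mathrm{Sym}^k\subset(\mathbb C^d)^{\otimes k}$ be the symmetric subspace, with projector $P_k$ and dimension $d_k=\binom{d+k-1}{k}$. Write $|\psi^k\rangle=|\psi\rangle^{\otimes k}$ and $\psi^k=|\psi^k\rangle\langle\psi^k|$. Then $\pi_k:=\mathbb E\psi^k=P_k/d_k$.

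The map $\mathrm{Tr}_{L\to a}$ keeps $a$ of $L$ copies. The cloning channel of Werner (1998) is

$$\mathrm{Cl}_{k\to L}(X)=\frac{d_k}{d_L}P_L(X\otimes I)P_L.$$

Both maps act as the identity on any side system $E$. An expression such as $\langle\psi^a|O|\psi^b\rangle$ denotes an operator on $E$.

### A.1 Cloning Followed by Loss

The next lemma is a finite-$L$ relative of the measure-and-prepare identity of Chiribella (2010).

**Lemma 1.** *For $k,a\le L$, there is a channel $\Psi$ such that*

$$\mathrm{Tr}_{L\to a}\mathrm{Cl}_{k\to L}(X)=(1-\gamma)\,\mathrm{Tr}(X)\,\pi_a+\gamma\Psi(X),\qquad 0\le\gamma\le \min\Big\{1,\ a\Big(\frac kL+\frac{k+1}{d}\Big)\Big\}.$$

*Proof.* The case $a=0$ is trivial. Let $b_1,\dots,b_d$ be bosonic annihilation operators. On $\mathrm{Sym}^j$, cloning by one copy and discarding one copy are

$$\mathcal U(X)=\frac1{d+j}\sum_xb_x^\dagger Xb_x,\qquad\mathcal L(X)=\frac1j\sum_xb_xXb_x^\dagger.$$

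The commutation relations give

$$\mathcal L\,\mathcal U=\theta\,\mathrm{id}+(1-\theta)\,\mathcal U\mathcal L,\qquad\theta=\frac{d+2j}{(j+1)(d+j)}\in(0,1].$$

Repeated substitution writes $\mathcal L^{L-a}\mathcal U^{L-k}$ as a convex combination $\sum_lp_l\,\mathcal U^{a-l}\mathcal L^{k-l}$. The term $l=0$ is $X\mapsto\mathrm{Tr}(X)\pi_a$.

Apply both expressions to $k$ copies of a basis vector, and compute the expected fraction of output copies in that vector. On occupation numbers, $\mathcal U$ is a Pólya urn, so each added copy occupies that vector with probability $(k+1)/(d+k)$. Discarding preserves the expected fraction. The fraction is therefore at most $k/L+(k+1)/d$. Term $l$ gives a fraction of at least $l/a$. Hence $1-p_0\le\sum_l lp_l$ satisfies the stated bound. □

### A.2 A One-Sided Second Moment

**Lemma 2.** *Let $a\le b\le n\le d$, and let $O:E\otimes\mathrm{Sym}^b\to E\otimes\mathrm{Sym}^a$ have norm at most one. Put $F(\psi)=\langle\psi^a|O|\psi^b\rangle-\mathbb E\langle\psi^a|O|\psi^b\rangle$. Then*

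$$\mathbb E\,FF^\dagger\preceq\frac{12n^2}{d}I_E.$$

*Proof.* If $a<b$, the subtracted mean vanishes by phase invariance, and

$$FF^\dagger\preceq\mathrm{Tr}_{\mathrm{Sym}^a}\big[O(I\otimes\psi^b)O^\dagger\big].$$

The mean of the right side is at most $(d_a/d_b)I\preceq(n/d)I$.

If $a=b$, write $F=\langle\psi^a|\widetilde O|\psi^a\rangle$, where $\|\widetilde O\|\le2$ and $\mathrm{Tr}_{\mathrm{Sym}^a}\widetilde O=0$. Set $L=d$ and $\bar O=P_L(\widetilde O\otimes I)P_L$. Since $F=\langle\psi^L|\bar O|\psi^L\rangle$,

$$\mathbb E\,FF^\dagger\preceq\frac1{d_L}\mathrm{Tr}_{\mathrm{Sym}^L}[\bar O\bar O^\dagger]=\frac1{d_a}\mathrm{Tr}_{\mathrm{Sym}^a}\big[\widetilde O\;\mathrm{Tr}_{L\to a}\mathrm{Cl}_{a\to L}(\widetilde O^\dagger)\big].$$

The replacement term in Lemma 1 annihilates $\widetilde O^\dagger$. The remaining completely positive map $\gamma\Psi$ sends $P_a$ to $\gamma P_a$, so its completely bounded norm is $\gamma\le3n^2/d$. The displayed operator has norm at most $4\gamma$. □

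### A.3 Conditional Information and Cloning

For either type of source, a fixed isometry identifies $|\sigma\rangle^{\otimes n}$ with

$$|\Phi_\psi\rangle=\bigoplus_{k=0}^nc_k|\psi^k\rangle,\qquad c_k\ge0.$$

For plain sources, $c_n=1$. For phase-referenced sources, $c_k^2=2^{-n}\binom nk$.

Let $\eta(\psi)$ be any family of states on $E$, and consider

$$\omega_{ECR}=\mathbb E\big[\eta(\psi)\otimes|\Phi_\psi\rangle\langle\Phi_\psi|\otimes\psi^N\big],\qquad\eta_k=\mathbb E\big[\eta(\psi)\otimes\psi^k\big].\tag{3}$$

The following adapts the cloning inequality of Lemm and Wilde (2017).

**Lemma 3.** $I(E:R\mid C)\ge\sum_kc_k^2\,D\big(\eta_{k+N}\,\big\|\,\mathrm{Cl}_{k\to k+N}(\eta_k)\big)$.

*Proof.* Let $\mathcal P$ dephase the index $k$ in $C$. It fixes $\omega_C$ and $\omega_{CR}$, by phase invariance. Also $H(\mathcal P\omega)-H(\omega)=D(\omega\|\mathcal P\omega)$, which cannot increase when $R$ is traced out. Dephasing therefore cannot increase

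$$I(E:R\mid C)=H(EC)-H(ECR)+H(CR)-H(C).$$

After dephasing, this quantity equals

$$\sum_kc_k^2\Big[H(\eta_k)-H(\eta_{k+N})+\ln\frac{d_{k+N}}{d_k}\Big].$$

On the range of $P=P_{k+N}$, operator concavity gives $P\ln(\eta_k\otimes I)P\preceq\ln\big(P(\eta_k\otimes I)P\big)$. Taking the trace against $\eta_{k+N}$ bounds each bracket below by the claimed relative entropy. Singular states are handled by adding a vanishing multiple of the identity. □

## B TOTAL-INFLUENCE PROOFS

Put $u=d^{1/100}$ and $N=\lceil u^{12}\rceil$. By the choice of $C_0$, we have $u\ge n^3$, and $u$ exceeds any required absolute constant.

### B.1 A Single Source

Pinsker's inequality would bound influence by the square root of an information quantity. For plain sources the next lemma gives a linear bound, which the quadratic trade-off needs.

**Lemma 4.** *In the state (3), put $J=I(E:R\mid C)$ and $\delta=\frac12\|\omega_{EC}-\omega_E\otimes\omega_C\|_1$. There is $h=O(J/\ln d+1/u)$ such that*

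$$\delta\le h+\frac1u\quad\text{(plain)},\qquad\delta\le2\sqrt h+\frac{2n^2}{u}\quad\text{(phase-referenced)}.$$

*Proof.* We identify an event that accounts for the correlation, test it with finitely many copies, and show that cloned copies rarely pass the test.

*The event.* Choose a Hermitian contraction $O$ attaining the trace norm, and define

$$A(\psi)=\langle\Phi_\psi|O|\Phi_\psi\rangle-\mathbb E\langle\Phi_\psi|O|\Phi_\psi\rangle.$$

Then $\|A\|\le2$ and $2\delta=\mathbb E\,\mathrm{Tr}[\eta(\psi)A(\psi)]$. Let $F_{ab}$ be the centered function of Lemma 2 for block $(a,b)$ of $O$. We have

$$A=\sum_ac_a^2F_{aa}+\sum_{a<b}c_ac_b(F_{ab}+F_{ab}^\dagger).$$

Set $\zeta=u^{-2}$ and

$$Z(\psi)=\sum_{a\le b}c_a^2c_b^2F_{ab}F_{ab}^\dagger,\qquad\Pi(\psi)=\mathbf 1[Z(\psi)>\zeta],\qquad h=\mathbb E\,\mathrm{Tr}[\eta(\psi)\Pi(\psi)].$$

Lemma 2 gives $\mathbb EZ\preceq(12n^2/d)I$.

For a plain source, $Z=A^2$. Thus $A\preceq2\Pi+\sqrt\zeta I$, which gives the first inequality.

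In general, $\|(I-\Pi)c_ac_bF_{ab}\|\le\sqrt\zeta$ for $a\le b$. Consequently $\|(I-\Pi)A(I-\Pi)\|\le(n+1)^2/u$. The remainder of $A$ is $\Pi A+(I-\Pi)A\Pi$, whose expectation is at most $4\sqrt h$ by Cauchy–Schwarz. This gives the second inequality. It remains to bound $h$.

*A finite-copy test.* Evaluate the two factors of $F_{ab}F_{ab}^\dagger$ on separate copies. This writes their product as $\langle\psi^{a+b}|B|\psi^{a+b}\rangle$ with $\|B\|\le4$. Padding with identities, summing, and taking the Hermitian part gives a fixed operator $\mathbf Z$ with

$$Z(\psi)=\langle\psi^{2n}|\mathbf Z|\psi^{2n}\rangle,\qquad\|\mathbf Z\|\le4.$$

Take $g=\lceil u^8\rceil$ blocks of $2n$ copies, and put $w=2ng\le N$. Let $\mathbf Z_l$ act on $E$ and block $l$, and let $\bar{\mathbf Z}=g^{-1}\sum_l\mathbf Z_l$. For the isometry $V:v\mapsto v\otimes|\psi^w\rangle$, the cross terms $V^\dagger(\mathbf Z_l-Z)(\mathbf Z_{l'}-Z)V$ vanish when $l\ne l'$. Each diagonal term is at most $16I$. Therefore

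$$\|\bar{\mathbf Z}V-VZ\|\le4/\sqrt g.$$

Define

$$f(x)=\frac{x^2}{x^2+\zeta^2}=1-\frac12\Big(\frac{\zeta}{\zeta+ix}+\frac{\zeta}{\zeta-ix}\Big).$$

The operator $\mathbf X=f(\bar{\mathbf Z})$ satisfies $0\preceq\mathbf X\preceq I$ and does not depend on $\psi$. The resolvent identity yields

$$\|V^\dagger\mathbf XV-f(Z)\|\le\frac4{\zeta\sqrt g}\le\frac4{u^2}.$$

Since $\Pi/2\preceq f(Z)\preceq Z/(2\zeta)$,

$$p:=\mathrm{Tr}[\mathbf X\eta_w]\ge\frac h2-\frac4{u^2},\qquad\mathrm{Tr}[\mathbf X(\omega_E\otimes\pi_w)]\le\frac{6n^2}{\zeta d}+\frac4{u^2}=O(u^{-2}).\tag{4}$$

*Comparison with clones.* Fix $k\le n$, and apply this test to $E$ and $w$ of the copies. It accepts $\eta_{k+N}$ with probability $p$. By Lemma 1 and (4), it accepts $\mathrm{Cl}_{k\to k+N}(\eta_k)$ with probability at most

$$\xi=O(u^{-2})+w\Big(\frac nN+\frac{n+1}{d}\Big)=O(u^{-2}).$$

Lemma 3, data processing, and $(1-p)\ln(1-p)\ge-p$ give $J\ge p\ln(p/\xi)-p$. If $p\ge1/u$, the right side is at least $\frac12p\ln u$. Hence $p\le1/u+2J/\ln u$ in all cases, and (4) gives the bound on $h$. □

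### B.2 Summing over Sources

*Proof of Theorem 1.* Enlarging the reserves cannot decrease influence, so give each exactly $n$ copies. Adjoin a further register $R_i$ containing $N$ copies of $\psi_i$. Write $Y$ for the record, $X=YW$, $C=C_1\cdots C_m$, and $R=R_1\cdots R_m$.

For each $i$, the state has the form (3) with $E=XC_{-i}$. The corresponding $\delta$ equals $\mathbb E\delta_i$. The pairs $C_iR_i$ are unconditionally independent, so the corresponding $J$ is $J_i=I(X:R_i\mid C)$. As in the random access code bound (Nayak, 1999), independence and strong subadditivity give

$$\sum_iJ_i=H(R\mid C)-\sum_iH(R_i\mid XC)\le I(X:R\mid C).$$

By the chain rule and the size of $W$,

$$I(X:R\mid C)\le I(X:CR)\le I(Y:CR)+2M\ln(d+1).\tag{5}$$

We show that the classical record contributes only $O(1)$. It is the outcome of a measurement on at most $n$ copies of each source. With $\boldsymbol\psi=(\psi_1,\dots,\psi_m)$, Holevo's bound gives $I(Y:\boldsymbol\psi)\le mn\ln(d+1)$.

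For each record $y$, choose a Hermitian contraction on $CR$ attaining $\|\omega_{CR|y}-\omega_{CR}\|_1$. Let $g_y(\boldsymbol\psi)$ be its expectation in the pure product state determined by $\boldsymbol\psi$. This function is $2(n+N)$-Lipschitz in each $\psi_i$. Concentration on the sphere, applied one coordinate at a time, makes it sub-Gaussian with variance proxy $v=O(mN^2/d)$.

For such a family, the mean of $g_Y(\boldsymbol\psi)$ differs from its mean under independent $Y$ and $\boldsymbol\psi$ by at most $\sqrt{2vI(Y:\boldsymbol\psi)}$ (Xu and Raginsky, 2017). Thus

$$\kappa:=\mathbb E\|\omega_{CR|Y}-\omega_{CR}\|_1=O\Big(mN\sqrt{n\ln d/d}\Big).$$

Fannes' inequality now gives

$$I(Y:CR)\le\kappa\,m(n+N)\ln(d+1)+\ln2=O(1),$$

because $m^2N^2\sqrt n=O(u^{25})$ and $\sqrt d=u^{50}$.

It follows from (5) that $\sum_iJ_i=O(M\ln d)$. The numbers $h_i$ of Lemma 4 therefore satisfy $\sum_ih_i=O(M+m/u)=O(M)$. Summing the first inequality of that lemma proves the plain case. Summing the second, with $\sum_i\sqrt{h_i}\le\sqrt{m\sum_ih_i}$ and $mn^2\le u$, proves the phase-referenced case. □

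## C MERGING PROOF

*Proof of Theorem 2.* All expectations refer to the execution with independent readouts. Let $Y_t$ be the record after visit $t$. The index $j_t$ of visit $t$ is determined by $Y_{t-1}$. Let $\delta_k^t$ be the influence (1) after $t$ visits, with reserves of $s(T-t)$ copies. Then $\delta_k^0=0$, and

$$\mathbb E[\delta_k^t\mid Y_{t-1}]\le\delta_k^{t-1}\qquad\text{whenever }j_t\ne k.\tag{6}$$

To see this, implement the visit by taking $s$ copies from $C_{j_t}$ and discarding $s$ from every other reserve. This instrument commutes with replacing $C_k$ by its unconditional state. Contractivity of the trace norm gives (6).

Fix $i<j$. Let $\ell_t$ be the most recently visited member of $\{i,j\}$ at time $t$, with $\ell_t=i$ if neither has been visited. Let $o_t$ be the other member. Both are determined by $Y_{t-1}$ for $t\ge1$. Put $S_t=\mathbf 1[\ell_t\ne\ell_{t-1}]$.

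In hybrid $t$, answer the first $t$ visits honestly, and answer every later visit to $i$ or $j$ with source $\ell_t$. Hybrid $0$ has law $\mu_{ij}$, and hybrid $T$ has law $\mu$.

Hybrids $t-1$ and $t$ agree through visit $t-1$. Condition on that record. If $S_t=0$, their continuations also agree. If $S_t=1$, they apply the same channel to $W$, the reserves outside $\{i,j\}$, and one further reserve. That reserve is $C_i$ in one hybrid and $C_j$ in the other. By (1), the two input states are within $\delta_i^{t-1}$ and $\delta_j^{t-1}$, respectively, of the same state, in which the further reserve is independent. Hence

$$\mathrm{TV}(\mu,\mu_{ij})\le\sum_{t=1}^T\mathbb E\big[S_t(\alpha_{t-1}+\beta_{t-1})\big],\qquad\alpha_t=\delta^t_{\ell_t},\quad\beta_t=\delta^t_{o_t}.\tag{7}$$

The $\beta$ term concerns the source about to be visited, and we charge it to an earlier switch. Visit $t$ is never to $o_t$. Moreover, $o_t=o_{t-1}$ if $S_t=0$, and $o_t=\ell_{t-1}$ if $S_t=1$. By (6),

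$$\mathbb E\beta_t\le\mathbb E\beta_{t-1}+\mathbb E\big[S_t(\alpha_{t-1}-\beta_{t-1})\big].$$

Since $\beta_0=0$ and $\beta_T\ge0$, summation shows that the $\beta$ terms in (7) total no more than the $\alpha$ terms. Therefore

$$\mathrm{TV}(\mu,\mu_{ij})\le2\sum_{t=1}^T\mathbb E\big[\mathbf 1[j_t=i]\,\delta_j^{t-1}+\mathbf 1[j_t=j]\,\delta_i^{t-1}\big].$$

The sum over $i<j$ is at most $2\sum_t\mathbb E\sum_k\delta_k^{t-1}$. Theorem 1 completes the proof. □

## D ACQUISITION AND LEARNING PROOFS

### D.1 Lower Bounds

*Proof of Theorem 3.* We may assume $T\le m^2/\varepsilon$. In each reduction below, $n$ is then polynomial in $m/\varepsilon$, so Theorem 2 applies.

*Preparation access.* Let $r=\lfloor(4\varepsilon)^{-1/2}\rfloor$. Take $mr$ independent random readouts and set

$$\rho_i=\frac1r\sum_{a=1}^r|\psi_{ia}\rangle\langle\psi_{ia}|.$$

One preparation of $\rho_i$ is one visit to a uniformly chosen source $(i,a)$.

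For $i\ne j$, we have $\mathbb EK_{ij}=1/d$, so $K_{ij}\le\varepsilon$ except with probability $1/(d\varepsilon)$. Merging $(i,a)$ with $(j,b)$ makes $K_{ij}\ge r^{-2}\ge4\varepsilon$. The event $\widehat K_{ij}>5\varepsilon/2$ distinguishes these cases with advantage at least $1/3-1/(d\varepsilon)\ge1/4$. There are $\binom m2r^2$ such pairs, and $r^2\ge1/(16\varepsilon)$. Theorem 2 gives $TM=\Omega(m^2/\varepsilon)$.

*Reflection and circuit access.* For independent random readouts, all off-diagonal entries are at most $1/4$, except with probability $2m^2/d$. An acquisition protocol therefore detects duplicates with advantage at least $0.3$, by testing whether some off-diagonal estimate exceeds $1/2$. It suffices to treat duplicate detection.

We simulate reflections by copies, following Ji, Liu, and Song (2018). To apply $I-2|\sigma\rangle\langle\sigma|$, adjoin $k$ copies of $\sigma$ and negate the symmetric subspace of the $k+1$ registers. This is exact on $|\sigma\rangle$. For a unit vector $v\perp\sigma$, the symmetric component of $v\otimes\sigma^{\otimes k}$ has norm $(k+1)^{-1/2}$. The simulation error is thus at most $2/\sqrt{k+1}$ in operator norm, also in the presence of a control and a side system. Polynomially many copies per visit make the total error in the output law at most $0.01$. They are discarded within the visit and use no persistent memory.

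Reflection access is thereby simulated with plain sources. For circuit access, choose $U_i=I-2|\sigma_i\rangle\langle\sigma_i|$ with $\sigma_i$ phase-referenced. Then $U_i=U_i^\dagger$ and $U_i|0\rangle=|\psi_i\rangle$, so phase-referenced sources suffice.

By convexity, the simulated detector satisfies $\sum_{i<j}\mathrm{TV}(\mu,\mu_{ij})\ge0.2\binom m2$. Theorem 2 gives $TM=\Omega(m^2)$ and $T\sqrt{mM}=\Omega(m^2)$, respectively. Preparation access is a special case of reflection access, so its duplicate-detection bound follows too. □

*Proof of Corollary 1.* Let $m'=\min\{m,\lfloor2^{c_1q}\rfloor\}$, with $c_1$ small enough that Theorem 3 applies to $m'$ inputs. Form $g=\lfloor m/m'\rfloor$ disjoint groups of size $m'$. Under independent random readouts, some group receives at most $T/g$ visits in expectation.

Build a duplicate detector for that group by sampling all other readouts classically and preparing them internally. Stop and report a duplicate if the group is about to receive more than $100T/g$ visits. Truncation raises the false-positive probability by at most $0.01$ and cannot lower the detection probability. The advantage remains at least $1/4$. Thus $T/g=\Omega(m'^2/M)$. □

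### D.2 Matching Protocols

*Proof of Proposition 1.* We use the following form of Li (2026, Theorem 2). Given $L\ge2$ observables on $w$ qubits, each block-encoded with at most $S$ gates and ancillas, all their means can be estimated to error $\varepsilon$ with failure probability $\delta$ from $O(\varepsilon^{-2}\log^5L\log(L/\delta))$ copies. The algorithm runs in polynomial time with $O(S+w\varepsilon^{-2}\log^2L)$ live qubits.

Partition the inputs into groups of size at most $g=\min\{m,\lfloor c_2M\varepsilon^2/\log^2m\rfloor\}$, for a small constant $c_2$. Suppose $g\ge2$. For each pair of groups, including a group with itself, apply Li's algorithm to the product of their readouts. The observables are the SWAPs between the two groups, whose means are the kernel entries. Take $\delta=1/(3m^2)$. The memory is at most $Mq$ qubits, and the total cost is $\widetilde O(m^2/(g\varepsilon^2))$. If $g<2$, pairwise SWAP tests use one stored readout and $O(m^2\varepsilon^{-2}\log m)$ preparations, which also meets the claimed bound.

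For duplicate detection, all overlaps between independent readouts have modulus $O(m/\sqrt d)$ with probability at least $0.99$. Treating these readouts as orthogonal changes the following procedures by only $\mathrm{poly}(m)/\sqrt d$.

Under reflection access, process the inputs in groups of $M$. Load one copy of each member, then visit every remaining input. At every visit to $j$, including during loading, measure each previously stored register with the projector onto $\psi_j$. This finds a duplicate in $O(m^2/M)$ visits.

Under circuit access, split the inputs randomly into a left and a right side. A duplicated pair is separated with probability $1/2$. Divide the left side into at most $M$ groups of size $O(m/M)$, each with an index register and a readout register. Perform three sweeps.

1. Visit each left input $i$, and apply $U_i$ controlled on its group's index being $i$.
2. Visit each right input $j$, and apply $U_j(I-2|0\rangle\langle0|)U_j^\dagger$ to every readout register.
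3. Undo the first sweep.

Using at most $2m$ visits, this negates the index of a duplicated readout in all groups in parallel. Grover search (Grover, 1996) finds it with constant probability in $O(\sqrt{m/M})$ iterations. One more sweep verifies the candidates, and constantly many repetitions give the required advantage. □

### D.3 Prediction

*Proof of Corollary 2.* On a repeated test input, the correct training example contributes its label to the kernel sum. The other terms have expected total modulus at most $m/d$. On a new input the accuracy is $1/2$. This proves the first claim.

For the second, assume $T\le m^2$. Describe the test set by a pattern $a\in\{0,\dots,m\}^m$, where $a_v=i$ means that test input $v$ repeats input $i$, and $a_v=0$ means that it is new. Write $a^{v\to i}$ for the pattern with coordinate $v$ changed to $i$. Let $f_v(a)\in[-1,1]$ be the mean prediction at $v$, and let $\mu_a$ be the law of the record.

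The training labels sum to zero. The correlation between the prediction and the true label at $v$ is therefore

$$\chi_v=\frac1{2m}\,\mathbb E_a\sum_iz_i\big[f_v(a^{v\to i})-f_v(a^{v\to0})\big].$$

Each difference has modulus at most twice the corresponding total variation distance. Since $a_v=0$ with probability $1/2$, independently of the other coordinates,

$$\sum_v\chi_v\le\frac2m\,\mathbb E_a\sum_{v:\,a_v=0}\ \sum_i\mathrm{TV}(\mu_a,\mu_{a^{v\to i}}).$$

For fixed $a$, the protocol visits at most $2m$ independent plain sources, some under several names. Changing $a_v$ from $0$ to $i$ merges two of them, and different choices of $(v,i)$ give different pairs. Theorem 2 bounds the double sum by $O(TM)$. The expected accuracy is thus

$$\frac12+\frac1{2m}\sum_v\chi_v\le\frac12+O\Big(\frac{TM}{m^2}\Big).\qquad\square$$
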